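# Off-Policy LSTD with Random Projections: A Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares temporal difference (LSTD) learning in a $d$-dimensional Gaussian random projection of a large feature space, on an arbitrary set of transitions. We assume only a nonzero right-hand side, a nonsingular projected system, and two rank conditions. We show that the solution is a regularized LSTD solution plus a multiple of a noise vector that obeys Gaussian concentration, with bounds free of the original dimension. There are two phases, separated by an explicit trace inequality. The first contains all single-trajectory problems, and there the projection acts as $\ell_2$-regularization. In the second, the noise is larger by a factor $\sqrt d$, up to logarithms, when both phases are compared under explicit margin conditions. On a family of tabular Markov chains, increasing $d$ moves the error from order $d^{-1/2}$ to order one (up to logarithms) and back, at two thresholds that we compute exactly.

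## 1 Introduction

LSTD [4] estimates a value function by solving a linear system $A\theta=b$ built from observed transitions. It is the evaluation step of least-squares policy iteration (LSPI) [14]. For problems with more features than samples, Ghavamzadeh, Lazaric, Maillard and Munos [9] proposed to run it on a few random combinations of the features. They called this method LSTD-RP, and proved that on a single trajectory the projection adds an error of order $d^{-1/2}$. They asked how the method compares with $\ell_2$-regularized LSTD.

Later analyses mostly keep the property that makes trajectories tractable, namely that $A+A^\top$ is positive semidefinite. Li et al. [16] extended the upper bound to eligibility traces. Brellmann et al. [5] computed the asymptotic error of regularized LSTD with nonlinear random features, assuming that the empirical transition model has a uniformly positive definite symmetric part. For symmetric positive semidefinite systems, LeJeune et al. [15] proved an asymptotic equivalence between sketching and ridge regularization. These last two papers are the closest to ours.

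Positivity can fail whenever the data are off-policy, as is usual in LSPI. It can also fail for finitely many independent on-policy transitions. The fixed point for a given feature space can then be arbitrarily bad [12]. Thomas [20] studied off-policy TD with random features asymptotically, for a transition matrix of rank one. In linear algebra, two-sided sketches of indefinite matrices are known to be unstable [17], and there are polynomial bounds on the least singular value of complex random compressions [2, 19]. We know of no result that describes the solution for a general matrix $A$.

In this paper we give such a description, at finite size, for Gaussian projections. Let $\eta_\lambda=A(A+\lambda I)^{-1}$. Informally, LSTD-RP behaves like $\ell_2$-regularized LSTD when some real $\lambda$ satisfies

$$\operatorname{tr}\eta_\lambda=d\qquad\text{and}\qquad \|\eta_\lambda\|_F^2<d .$$

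When no such $\lambda$ exists, the norm of its weights grows by a factor of about $\sqrt d$, which cancels the $d^{-1/2}$ gain of [9]. The Gaussian description of the noise needs no margin from the boundary between these phases. The two-sided estimates of its size do need one.

The proof starts from a Kac–Rice change of variables, like those used for eigenvectors of random matrices [7, 8]. Such formulas contain an expected absolute determinant, which is hard to evaluate without positivity. We avoid evaluating it. It depends on the solution through a polynomial of degree five, and the Carbery–Wright inequality [6] controls every such weight. The regularization that emerges has the form of Girko's Hermitization [10], and the transition resembles condensation in the spherical model [1].

Section 3 defines the algorithm and the phases, Section 4 contains the finite-sample analysis, and Section 5 computes the transition in a Markov chain.

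## 2 Preliminaries

Let $\phi:\mathcal X\to\mathbb R^D$ be a feature map, $f_\theta=\phi^\top\theta$, and $\gamma\in(0,1)$. Given transitions $(X_i,R_i,X_i')_{i=1}^n$, put

$$A=\frac1n\sum_{i=1}^n\phi(X_i)\big(\phi(X_i)-\gamma\phi(X_i')\big)^\top,\qquad b=\frac1n\sum_{i=1}^n\phi(X_i)R_i .$$

The data are fixed throughout. Our main theorem treats $(A,b)$ as an arbitrary real pair, so it also covers action-value features, traces and importance weights.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Outside Section 5, $c$ and $C$ are positive absolute constants that may change from line to line.

Let $N$ be a standard Gaussian vector of any dimension. Let $P\ne0$ be a polynomial of degree $k\le5$, and let $\|P\|_r$ be the $L^r$ norm of $P(N)$. We use three standard facts.

* **(F1)** $\|P\|_r\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$ [11]. Consequently, a mean-zero $P$ takes each sign with probability at least $c$. Also, for any matrix $M$ and $r\ge2$, $|\langle N,MN\rangle-\operatorname{tr}M|\le Cr\|M\|_F$ with probability at least $1-e^{-r}$.
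* **(F2)** $\mathbb P(|P(N)|\le a\|P\|_2)\le Ca^{1/5}$ for $0<a<1$ [6].
* **(F3)** $\operatorname{Var}h(N)\le\mathbb E\|\nabla h(N)\|^2$ for locally Lipschitz $h$. If $h$ is 1-Lipschitz, then $\mathbb P(|h(N)-\mathbb Eh(N)|>r)\le2e^{-r^2/2}$ [3].

For a smooth map $\Phi$, the measure $\delta_0(\Phi)\,dx$ is surface measure on the regular part of $\{\Phi=0\}$, divided by $\det(\nabla\Phi\nabla\Phi^\top)^{1/2}$. By the coarea formula it obeys the usual change-of-variables rules for delta functions.

## 3 LSTD with Random Projections and Its Two Phases

LSTD-RP draws $G\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1)$ entries and runs LSTD on the features $G^\top\phi$:

$$\hat\beta=(G^\top AG)^{-1}G^\top b,\qquad\hat\theta=G\hat\beta,\qquad\hat V=f_{\hat\theta}.$$

Rescaling $G$ does not change $\hat V$.

**Assumption 1.** *We have $b\ne0$, $2\le d<\operatorname{rank}A$ and $\operatorname{rank}(A+A^\top)\ge3$. The matrix $G^\top AG$ is invertible for some $G$, and hence for almost every $G$.*

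Under this assumption, $\hat\beta\neq0$ and $A\hat\theta\ne b$ almost surely. The latter holds because $d$ Gaussian vectors in the range of $A$ almost surely do not span $b$.

For a scale $\tau>0$ and $m\in[-1,1]$, define

$$\Lambda_{\tau,m}=I+\frac m\tau(A+A^\top)+\frac{A^\top A}{\tau^2}=\sum_\pm\frac{1\pm m}2\Big(I\pm\frac A\tau\Big)^\top\Big(I\pm\frac A\tau\Big)\succeq0 .$$

Let $m=m(\tau)$ maximize $\det\Lambda_{\tau,m}$. We say that $\tau$ is in the **ridge phase** if $|m|=1$, and in the **noise phase** if $|m|<1$. The following quantities also depend on $\tau$:

$$U=\Lambda_{\tau,m}^{-1/2},\qquad Y=AU/\tau,\qquad H=UY+Y^\top U,\qquad\Delta=\tfrac m2\operatorname{tr}H,\qquad\mathcal D=\|Y\|_F^2+\Delta .$$

We call $\mathcal D(\tau)$ the effective dimension. With $\lambda=m\tau$ and $\omega=\tau\sqrt{1-m^2}$, define

$$\theta_\tau=\arg\min_\theta\ \|(A+\lambda I)\theta-b\|^2+\omega^2\|\theta\|^2,\qquad B_\tau^2=b^\top\big((A+\lambda I)(A+\lambda I)^\top+\omega^2I\big)^{-1}b .$$

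The minimum value is $\omega^2B_\tau^2$. In the ridge phase, $\theta_\tau=(A+\lambda I)^{-1}b$ is the $\ell_2$-regularized LSTD solution [13], with $\lambda$ allowed to be negative, and $B_\tau=\|\theta_\tau\|$. In the noise phase there is a second penalty, of the kind studied in [18].

**Lemma 1.** *Suppose $A+A^\top\ne0$.*

*(a) The maximizer $m(\tau)$ is unique and continuous, and $\Lambda_{\tau,m(\tau)}\succ0$. We have $\Delta\ge0$ and $\operatorname{tr}H=2m\Delta$, with $\Delta=0$ in the noise phase.*

*(b) The scale $\tau$ is in the ridge phase if and only if, for $\lambda=\tau$ or $\lambda=-\tau$, the matrix $A+\lambda I$ is invertible and $\|\eta_\lambda\|_F^2\le\operatorname{tr}\eta_\lambda$. In that case $\mathcal D=\operatorname{tr}\eta_\lambda$ and $\Delta=\operatorname{tr}\eta_\lambda-\|\eta_\lambda\|_F^2$.*

*(c) $\|Y+mU\|\le1$, $\|U+mY\|\le1$ and $\|H\|_F\le1+3\mathcal D$.*

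*(d) $\mathcal D$ is continuous and nonincreasing, with limits $\operatorname{rank}A$ at $0$ and $0$ at $\infty$.*

*Proof.* (a) Let $c_1\le\dots\le c_D$ be the eigenvalues of $\Lambda_{\tau,0}^{-1/2}(A+A^\top)\Lambda_{\tau,0}^{-1/2}/\tau$. They lie in $[-1,1]$ and are not all zero, and

$$\det\Lambda_{\tau,m}=\det\Lambda_{\tau,0}\prod_j(1+mc_j).$$

The logarithm is strictly concave in $m$ and finite at $m=0$. This gives uniqueness, continuity and positivity. The eigenvalues of $H$ are $c_j/(1+mc_j)$, so the derivative of the logarithm is $\operatorname{tr}H$. The remaining claims are the optimality conditions.

(b) An endpoint $m=\pm1$ is optimal exactly when the determinant there is positive and $m\operatorname{tr}H\ge0$. At such an endpoint $U^2=(I-\eta_\lambda)(I-\eta_\lambda)^\top$. Therefore $\|Y\|_F=\|\eta_\lambda\|_F$ and $\frac m2\operatorname{tr}H=\operatorname{tr}\big((I-\eta_\lambda)^\top\eta_\lambda\big)$.

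(c) The identity $U\Lambda_{\tau,m}U=I$ can be written in two ways:

$$I=(Y+mU)^\top(Y+mU)+(1-m^2)U^2=(U+mY)^\top(U+mY)+(1-m^2)Y^\top Y .$$

This gives the first two bounds. Then $\|H\|_F\le2\|U\|\|Y\|_F\le2(1+\sqrt{\mathcal D})\sqrt{\mathcal D}\le1+3\mathcal D$.

(d) Let $j(\tau)=\frac12\max_m\log\det\Lambda_{\tau,m}$. The envelope theorem gives $\mathcal D=-dj/d\log\tau$, so we show that $j$ is convex in $\log\tau$.

For fixed $m$ and complex $z$, consider $\det\sum_\pm\frac{1\pm m}2(I\pm zA)^*(I\pm zA)$. By Cauchy–Binet it is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. By the three-circles theorem, the maximum of this logarithm over $|z|=1/\tau$ is convex in $\log\tau$. Maximizing over $m$ preserves convexity and gives

$$\max_{w\in\mathbb C,\ |w|\le1/\tau}\ \log\det\big(I+wA+\bar wA^\top+A^\top A/\tau^2\big).$$

The function being maximized is concave in $w$ and invariant under conjugation. A real $w$ is therefore optimal, and the maximum equals $2j(\tau)$.

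Finally, $j-\frac12\log\det\Lambda_{\tau,0}$ is bounded, so the two functions have the same limiting slopes. $\square$

## 4 Finite-Sample Analysis

In this section we describe the LSTD-RP solution in both phases, and then deduce a two-sided formula for its error.

### 4.1 The Law of the Solution

Let $s=\|\hat\beta\|$, and let $\chi$ be an independent chi variable with $d+3$ degrees of freedom. Define a random scale $\tau$ and a random vector $\xi$ by

$$\tau=\frac{\|A\hat\theta-b\|}{s\,\chi},\qquad\qquad\hat\theta=\theta_\tau+s\,U\xi .\tag{1}$$

All quantities from Section 3 are evaluated at this $\tau$. The variable $\chi$ is used only in the analysis.

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1/2)$, and suppose that $L=\log(d/\delta)\le\sqrt d$. Fix $\epsilon\in(0,1)$ and a measurable family $(h_\tau)_{\tau>0}$ of 1-Lipschitz functions on $\mathbb R^D$, with standard Gaussian means $\bar h_\tau$. With probability at least $1-\delta$, all of the following hold.*

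1. *(Scale.) $\ |\mathcal D(\tau)-d|\le CL\sqrt d$.*
2. *(Shape of the noise.) $\ |h_\tau(\xi)-\bar h_\tau|\le C\sqrt L$.*
3. *(Ridge phase.) If $|m|=1$, then*
$$\big|B_\tau^2/s^2-\Delta\big|\le CL\sqrt d\,(1+\|U\|).$$
4. *(Noise phase.) If $|m|<1$, then*
$$s\ge\frac{\sqrt{1-m^2}\,B_\tau}{C\sqrt L}.$$
*If also $|m|\le1-\epsilon$ and $H$ has at least $CL$ eigenvalues of modulus at least $\epsilon$, then $s\le CL\epsilon^{-4}\delta^{-3}\sqrt{1-m^2}\,B_\tau$.*

By Lemma 1(d), part 1 confines $\tau$ to an interval determined by $A$, $d$ and $\delta$. Well inside the ridge phase, where $\Delta\asymp d$ and $\|U\|=O(1)$, we get $s\asymp B_\tau/\sqrt d$. Well inside the noise phase, $s$ is of order $B_\tau$ up to logarithms, for fixed $\delta$.

The proof uses two lemmas. For $x=(g,t)\in\mathbb R^D\times\mathbb R$, write

$$F=Ag-tb,\qquad Q=\langle g,F\rangle,\qquad\|x\|_0^2=\|g\|^2+\|F\|^2/\tau^2 .$$

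Since $b\neq0$, $\|\cdot\|_0$ is a Euclidean norm. For a homogeneous polynomial $p$ of degree 5, define the probability measure

$$\nu_{\tau,p}(dx)\ \propto\ |p(x)|\,e^{-\|x\|_0^2/2}\,\delta_0(Q)\,dx,$$

whenever the right side has finite positive mass. This measure is symmetric, and the subsets $\{t=0\}$ and $\{F=0\}$ of the quadric are null. Hence $\nu_{\tau,p}(t>0)=1/2$.

**Lemma 2.** *Under Assumption 1, the conditional law of $x=(\hat\theta/s,1/s)$ given $\tau$ is a mixture over $p$ of the measures $\nu_{\tau,p}(\,\cdot\mid t>0)$.*

*Proof.* Let $\Phi(G,\beta)=G^\top(AG\beta-b)$. For almost every $G$ it has exactly one zero, and its derivative in $\beta$ is $G^\top AG$. So the law of $(G,\hat\beta)$ is proportional to

$$e^{-\|G\|_F^2/2}\,|\det G^\top AG|\,\delta_0(\Phi)\,dG\,d\beta .$$

We may restrict to $\beta\neq0$ and $AG\beta\ne b$. Write $\beta=sOe_1$, where the orthogonal matrix $O$ depends locally smoothly on $\beta/s$. Put $GO=[g,G']$ and $t=1/s$. Then $O^\top\Phi=s\,(Q,G'^\top F)$, and

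$$\delta_0(\Phi)\,dG\,d\beta=\delta_0(Q)\,\delta_0(G'^\top F)\,dg\,dG'\,\frac{dt}t\,d(\beta/s).$$

On the zero set, $[g,G']^\top Ag=t\,[g,G']^\top b$. Hence

$$|\det G^\top AG|=t\,\big|\det([g,G']^\top[b,AG'])\big| .$$

Integrating over $G'$ produces a factor proportional to $\|F\|^{1-d}$ and an expectation over $G'=G''-FF^\top G''/\|F\|^2$, where $G''$ is standard Gaussian. Define

$$p_{G''}(x)=\|F\|^4\det([g,G']^\top[b,AG']).$$

The matrices $[g,G']$ and $[b,AG']$ are rank-one perturbations of $[g,G'']$ and $[b,AG'']$, and a determinant is affine in a rank-one perturbation. After multiplication by $\|F\|^2$, their $d\times d$ minors are therefore homogeneous polynomials in $x$ of degrees 3 and 2. By Cauchy–Binet, $p_{G''}$ is a homogeneous polynomial of degree 5. The law of $x$ on $\{t>0\}$ is thus proportional to

$$e^{-\|g\|^2/2}\,\|F\|^{-(d+3)}\ \mathbb E|p_{G''}(x)|\ \delta_0(Q)\,dx .$$

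Given $x$, the variable $a=\tau^{-2}=\chi^2/\|F\|^2$ has density $\|F\|^{d+3}a^{(d+1)/2}e^{-a\|F\|^2/2}$, up to a factor depending only on $d$. The powers of $\|F\|$ cancel in the joint density, and Tonelli's theorem gives the mixture. $\square$

For fixed $\tau$, put

$$\xi=U^{-1}(g-t\theta_\tau),\qquad\kappa=\sqrt{1-m^2}\,B_\tau,\qquad\zeta=(\xi,\kappa t)\in\mathbb R^{D+1}.$$

This agrees with Eq. 1. Completing the square gives, for every $x$,

$$\|x\|_0^2+\frac{2m}\tau Q=\frac{\|F+\lambda g\|^2+\omega^2\|g\|^2}{\tau^2}=\|\zeta\|^2 .\tag{2}$$

**Lemma 3.** *Let Assumption 1 hold, and fix $\tau$, $p$ and $\delta\in(0,1/2)$. Put $K=2+\mathcal D(\tau)$ and $L_\tau=\log(K/\delta)$. For any 1-Lipschitz $h:\mathbb R^{D+1}\to\mathbb R$ and any matrix $M$, with $\nu_{\tau,p}$-probability at least $1-\delta$,*

$$|h(\zeta)-\mathbb Eh(N)|\le C\sqrt{L_\tau}\qquad\text{and}\qquad|\langle\zeta,M\zeta\rangle-\operatorname{tr}M|\le CL_\tau\|M\|_F .$$

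*Proof.* **Step 1: splitting the quadric.** Write $Q/\tau=\frac12\langle x,Jx\rangle_0$ with $J$ self-adjoint. We have $\|x\|_0^2\pm2Q/\tau=\|g\pm F/\tau\|^2$, so the spectrum of $J$ lies in $[-1,1]$. Each map $x\mapsto g\pm F/\tau$ goes from $\mathbb R^{D+1}$ to $\mathbb R^D$ and so has a kernel. Hence both $-1$ and $1$ are eigenvalues.

Choose an eigenvector for each, and rotate this pair by $45^\circ$. In the resulting orthonormal coordinates $x=(u,v,x')$, with $x'\in\mathbb R^{D-1}$,

$$Q/\tau=uv+q(x'),\qquad q(x')=\tfrac12\sum_{j=1}^{D-1}a_j(x_j')^2,\qquad a_1\le\dots\le a_{D-1}.$$

The compression of $J$ to $\{t=0\}$ has the eigenvalues $c_j$ from the proof of Lemma 1. Cauchy interlacing gives $c_j\le a_j\le c_{j+1}$. Also $q\not\equiv0$, because $\operatorname{rank}J\ge3$.

Put $y=|u|-|v|$ and $\psi(z)=|z|-mz\ge0$. On the quadric, Eq. 2 becomes

$$\|x\|_0^2=\|\zeta\|^2=\sum_j(1+ma_j)(x_j')^2+\rho^2,\qquad\rho^2=u^2+v^2+2muv=y^2+2\psi(q).\tag{3}$$

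By interlacing, $1+ma_j>0$. Let $\Gamma$ be the Gaussian law under which the $x_j'$ are independent and centered, with variances $1/(1+ma_j)$. In Steps 2–4, $\mathbb E$ and $\|\cdot\|_2$ refer to $\Gamma$.

**Step 2: the penalty $\psi(q)$ is often bounded.** Let $f(c)=c/(1+mc)$. This function is increasing on $[c_1,c_D]$, and the eigenvalues of $H$ are the $f(c_j)$. Under $\Gamma$, $q$ is distributed as $\frac12\sum_jf(a_j)N_j^2$. Interlacing and Lemma 1(c) give

$$\operatorname{tr}H-f(c_D)\le2\mathbb Eq\le\operatorname{tr}H-f(c_1),\qquad\sum_jf(a_j)^2\le2\|H\|_F^2,\qquad\|q\|_2\le CK .$$

By Lemma 1(a), $(1-m)\operatorname{tr}H\le0\le(1+m)\operatorname{tr}H$. Since $|c_j|\le1$, we also have $-(1-m)f(c_1)\le1$ and $(1+m)f(c_D)\le1$. As $\psi(z)=\max\{(1-m)z,-(1+m)z\}$, it follows that $\psi(\mathbb Eq)\le1/2$. Thus $\psi(q)\le5/2$ on the event $\mathcal E=\{|q-\mathbb Eq|\le1\}$.

We claim that $\Gamma(\mathcal E)\ge K^{-C}$. By (F1), $q-\mathbb Eq$ takes each sign with probability at least $c$. If $\Gamma(\mathcal E)\le c/2$, its truncation to $[-1,1]$ therefore has variance bounded below by a constant. Apply (F3) in the variables $N_j$, followed by Cauchy–Schwarz. This bounds the same variance by $CK^2\,\Gamma(\mathcal E)^{1/2}$, which proves the claim.

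**Step 3: integrating over a hyperbola.** Replace each product $uv$ in $p$ by $-q(x')$. On the quadric this gives

$$p=p_0+\sum_{j=1}^5(p_ju^j+p_{-j}v^j),$$

where the $p_j$ are polynomials in $x'$ of degree at most 5.

Fix $x'$ with $q\ne0$; the remaining points are null. On the hyperbola $uv=-q$, the measure $\delta_0(uv+q)\,du\,dv$ equals $du/|u|$. On each of its two branches it also equals $dy/\sqrt{y^2+4|q|}$. Put

$$I_a=\int|p|\,e^{-ay^2}\frac{du}{|u|},\qquad\ell(z)=1+\log^+\frac1{|z|},\qquad W=\ell(q)|p_0|+\sum_{j\ne0}|p_j| .$$

We claim that

$$c\,(1+|q|)^{-C}\,W\le I_{1/2}\le I_{1/4}\le C\,(1+|q|)^{C}\,W .\tag{4}$$

The upper bound follows term by term from $|u|+|v|=\sqrt{y^2+4|q|}$.

For the lower bound when $|q|\ge1$, use the arc $\sqrt{|q|}\le u\le\sqrt{|q|}+1$, on which $|y|\le2$. There $u^5p$ is a polynomial in $u$ of degree at most 10, with coefficients $p_j$ and $(-q)^jp_{-j}$. Its $L^1$ norm on this interval is at least $c(1+|q|)^{-C}$ times the sum of their moduli.

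When $|q|\le1$, use the arcs $1\le u\le2$ and $1\le v\le2$, on which again $|y|\le2$. The sum of the two $L^1$ norms is a norm of $(p_j)$ for every $q\in[-1,1]$, including $q=0$, and it is continuous in $q$. Compactness gives $I_{1/2}\ge c\sum_j|p_j|$. The triangle inequality gives

$$I_{1/2}\ge c|p_0|\log(1/|q|)-C\sum_{j\ne0}|p_j| .$$

These two bounds together prove Eq. 4.

**Step 4: comparison with $\Gamma$.** Let $\bar W=\ell(\|q\|_2)\|p_0\|_2+\sum_{j\ne0}\|p_j\|_2$. We have

$$\ell(q)\le\ell(\|q\|_2)\big(1+\log^+(\|q\|_2/|q|)\big),$$

and the last factor has bounded moments by (F2). So Eq. 4, Hölder's inequality and (F1) give $\|I_{1/4}\|_2\le K^C\bar W$.

By Chebyshev's inequality and (F2), for a large enough constant $C'$ the bounds

$$|q|\le K^{C'}\|q\|_2,\qquad|p_j|\ge K^{-C'}\|p_j\|_2\quad\text{for all }j$$

fail with probability at most $\Gamma(\mathcal E)/2$. When they hold on $\mathcal E$, we have $\ell(q)\ge\ell(\|q\|_2)/(1+C'\log K)$, and Eq. 4 gives $I_{1/2}\ge K^{-C}\bar W$. Hence $\mathbb E[e^{-\psi(q)}I_{1/2}]\ge K^{-C}\bar W$.

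By Eq. 3, for every $\varphi\ge0$,

$$\int e^{\rho^2/4}\varphi(x')\,d\nu_{\tau,p}=\frac{\mathbb E[\varphi\,e^{-\psi(q)/2}I_{1/4}]}{\mathbb E[e^{-\psi(q)}I_{1/2}]}\le K^C\|\varphi\|_2 .\tag{5}$$

**Step 5: conclusion.** Write $\zeta=\zeta'+\zeta''$ for the images of $x'$ and $(u,v)$. By Eq. 2, $\zeta'$ ranges over a fixed subspace of codimension 2, and it is standard Gaussian there under $\Gamma$. The vector $\zeta''$ is orthogonal to that subspace, and $\|\zeta''\|=\rho$.

By Eq. 5, $\rho\le C\sqrt{L_\tau}$ outside an event of $\nu_{\tau,p}$-probability $\delta/2$. Moreover, any event of $\Gamma$-probability at most $(\delta K^{-C}/2)^2$ has $\nu_{\tau,p}$-probability at most $\delta/2$.

The first claim now follows from (F3) applied to $h(\zeta')$. Indeed, $|h(\zeta)-h(\zeta')|\le\rho$, and deleting two Gaussian coordinates changes the mean of $h$ by at most $\sqrt2$.

For the second claim, apply (F1) to $\langle\zeta',M\zeta'\rangle$. The missing part of the trace is at most $2\|M\|$ in modulus, and $|\langle\zeta'',M\zeta''\rangle|\le\|M\|\rho^2$. The cross term is at most $\rho$ times the norm of a fixed two-dimensional projection of $(M+M^\top)\zeta'$. By (F3), that norm is at most $C\sqrt{L_\tau}\|M\|$. $\square$

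*Proof of Theorem 1.* By Lemma 2, we may apply Lemma 3 conditionally on $\tau$, at the cost of a factor 2 in the failure probability. We apply it a bounded number of times, and rescale $\delta$ at the end.

**Parts 1 and 2.** Let $r_\tau=(A\theta_\tau-b)/\tau$, so that

$$g=t\theta_\tau+U\xi,\qquad F/\tau=tr_\tau+Y\xi .$$

By Eq. 2 and Lemma 1(c), $(F+\lambda g)/\tau=S\zeta$ for a matrix $S$ with $\|S\|\le1$ whose first $D$ columns are $Y+mU$. Since $Q=0$,

$$\chi^2=\frac{\langle F,F+\lambda g\rangle}{\tau^2}=\langle Y\xi,S\zeta\rangle+t\langle r_\tau,S\zeta\rangle .$$

The first term is a quadratic form in $\zeta$ with trace $\mathcal D$ and Frobenius norm at most $\sqrt{\mathcal D}$. For the second term, Lemma 3 gives

$$|\langle r_\tau,S\zeta\rangle|\le C\sqrt{L_\tau}\,\|r_\tau\|,\qquad\|tr_\tau\|\le\chi+\|Y\xi\|\le\chi+C\sqrt{L_\tau\mathcal D}.\tag{6}$$

Therefore $|\chi^2-\mathcal D|\le CL_\tau\sqrt{\mathcal D}+C\sqrt{L_\tau}\,\chi$.

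With probability at least $1-\delta$ we also have $|\chi^2-d|\le C\sqrt{dL}$. Since $L_\tau\le L+\log(2+\mathcal D)$ and $L\le\sqrt d$, these inequalities force $\mathcal D\le Cd$. Hence $L_\tau\le CL$, and part 1 follows. Part 2 is then the first claim of Lemma 3.

**Part 3.** In the ridge phase $r_\tau=-m\theta_\tau$, so the equation $Q=0$ reads

$$t^2\|\theta_\tau\|^2=m\langle U\xi,Y\xi\rangle+t\langle\theta_\tau,(mY-U)\xi\rangle .$$

The quadratic form on the right has trace $\Delta$ and Frobenius norm at most $C\|U\|\sqrt d$. By Eq. 6, $t\|\theta_\tau\|\le C\sqrt{Ld}$. By Lemma 1(c), $\|mY-U\|\le1+2\|U\|$. Lemma 3 now gives the claim.

**Part 4, lower bound.** Lemma 3 applied to the last coordinate of $\zeta$ gives $\kappa/s\le C\sqrt L$.

**Part 4, upper bound.** Fix $p$, and fix $\tau$ satisfying the extra conditions and $\mathcal D\le Cd$. Let $e$ be the last coordinate vector. We must show that $|\langle e,\zeta\rangle|=\kappa/s$ is rarely small.

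Here $x\mapsto\zeta$ is invertible. We can write $\epsilon Q/\tau=\frac12\langle\zeta,Z\zeta\rangle$, where $Z$ is symmetric and $\|Z\|\le\epsilon/(1-|m|)\le1$. The compression of $Z$ to $e^\perp$ is $\epsilon H$.

For a unit vector $k\perp e$, consider the flow $\zeta(r)=e^{rT}\zeta$, where

$$T\zeta=\langle Zk,\zeta\rangle\,e-\langle Ze,\zeta\rangle\,k .$$

Since $\operatorname{tr}T=0$ and $\langle Z\zeta,T\zeta\rangle=0$, the flow preserves $\delta_0(Q)\,d\zeta$. The operator $T$ maps into the plane spanned by $e$ and $k$ and is traceless there, so $T^3=\iota^2T$ for a complex $\iota$ with $|\iota|\le2$. Hence $r\mapsto p(\zeta(r))$ solves the constant-coefficient differential equation with characteristic roots $j\iota$, $|j|\le5$. Rescaling and compactness give, for $0<r_0\le1$,

$$|p(\zeta)|\le\frac C{r_0}\int_{-r_0}^{r_0}|p(\zeta(r))|\,dr .\tag{7}$$

Let $\vartheta=\delta\epsilon^2/4$ and $0<a\le\epsilon^2/4$. Let $\mathcal B_k$ be the set on which

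$$|\langle e,\zeta\rangle|\le a,\qquad|\langle Zk,\zeta\rangle|\ge\vartheta,\qquad|\langle k,\zeta\rangle|,\ |\langle Zk,\zeta\rangle|,\ |\langle Ze,\zeta\rangle|\le C\sqrt L .$$

Take $r_0=c\vartheta/L$. From a point of $\mathcal B_k$, and for $|r|\le2r_0$, the flow moves only the $e$ and $k$ coordinates, at speed at most $C\sqrt L$. So $\|\zeta(r)\|^2$ changes by at most a constant, and Eq. 7 holds on $\mathcal B_k$ with the density $|p|e^{-\|\zeta\|^2/2}$ in place of $|p|$. Moreover, $\langle e,\zeta(r)\rangle$ is monotone with speed at least $\vartheta/2$. An orbit segment of duration $2r_0$ therefore spends time at most $4a/\vartheta$ in $\mathcal B_k$. Integrating over $\mathcal B_k$ and using the invariance of the flow,

$$\nu_{\tau,p}(\mathcal B_k)\le\frac C{r_0}\cdot\frac{4a}\vartheta\le\frac{CaL}{\delta^2\epsilon^4}.$$

Let $\Pi$ project onto the span of the $n_0\ge CL$ eigenvectors of $H$ whose eigenvalues have modulus at least $\epsilon$. By Lemma 3, $\|\Pi\xi\|\ge\sqrt{n_0}/2$ with probability at least $1-\delta$. If also $|\langle e,\zeta\rangle|\le a$, then $\|\Pi Z\zeta\|\ge\epsilon^2\sqrt{n_0}/4$.

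Draw $k$ independently and uniformly from the unit sphere of that span. On the event just described, $|\langle Zk,\zeta\rangle|\ge\vartheta$ with probability at least $1-\delta$ over $k$. For each $k$, the last three bounds defining $\mathcal B_k$ hold with probability at least $1-3\delta$, by Lemma 3. Averaging over $k$,

$$\nu_{\tau,p}\big(|\langle e,\zeta\rangle|\le a\big)\le5\delta+\frac{CaL}{\delta^2\epsilon^4}.$$

Taking $a=c\,\delta^3\epsilon^4/L$ completes the proof. $\square$

**Remark 1.** The parameter $m$ tilts a Gaussian measure towards the constraint $Q=0$. In the noise phase, a tilt with $|m|<1$ is enough, and the coordinate carrying the rewards stays bounded. Inside the ridge phase, the strongest tilt leaves an excess $\Delta$. To absorb it, the direction of the regularized solution grows to size $\sqrt\Delta$. This is what raises the signal above the noise.

### 4.2 Generalization Error

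**Corollary 1.** *Let $\mu$ be any distribution for which $\Sigma=\int\phi\phi^\top d\mu$ is finite, and let $V\in L^2(\mu)$. Put $\sigma_\tau=\|\Sigma^{1/2}U\|_F$ and $\bar\sigma_\tau=\|\Sigma^{1/2}U\|$. Under the conditions of Theorem 1, with probability at least $1-\delta$,*

$$\Big|\,\|\hat V-V\|_\mu-\sqrt{\|f_{\theta_\tau}-V\|_\mu^2+s^2\sigma_\tau^2}\,\Big|\le C\sqrt L\,s\,\bar\sigma_\tau .$$

*Proof.* By Eq. 1, $\hat V-V=(f_{\theta_\tau}-V)+sf_{U\xi}$. Let $h_1(\xi)$ be the coordinate of $f_{U\xi}$ along the direction of $f_{\theta_\tau}-V$, choosing any direction if this function vanishes. Let $h_2(\xi)$ be the norm of the orthogonal part. Both functions are $\bar\sigma_\tau$-Lipschitz.

Under the standard Gaussian law, $h_1$ has mean zero and $\sigma_\tau^2-\bar\sigma_\tau^2\le\mathbb Eh_2^2\le\sigma_\tau^2$. By (F3), $|\mathbb Eh_2-\sigma_\tau|\le\sqrt2\,\bar\sigma_\tau$. Apply part 2 of Theorem 1 to both functions, and use the triangle inequality in $\mathbb R^2$. $\square$

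When $\sigma_\tau\gg\sqrt L\,\bar\sigma_\tau$, the formula is accurate to a factor $1+o(1)$. The squared error of LSTD-RP is then that of $\theta_\tau$ plus $s^2\sigma_\tau^2$.

**Remark 2.** For the pathwise algorithm of [9], $A+A^\top\succeq2(1-\gamma)\hat\Sigma$, where $\hat\Sigma$ is the empirical Gram matrix. Hence $m\equiv1$ and $\|U\|\le1$, and every scale is in the ridge phase. The solution is centered at $(A+\tau I)^{-1}b$, where $\operatorname{tr}\eta_\tau=d+O(L\sqrt d)$. In the empirical norm, $\sigma_\tau^2\le\tau\Delta/(1-\gamma)$. If $\Delta\ge CL\sqrt d$, part 3 of Theorem 1 therefore gives

$$s^2\sigma_\tau^2\le\frac{2\tau\|\theta_\tau\|^2}{1-\gamma}.$$

This is the comparison with $\ell_2$-regularization asked for in [9]. No smallest eigenvalue appears in it.

**Remark 3.** No constant depends on $D$. For features in an infinite-dimensional Hilbert space, Theorem 1 applies in the span of the at most $2n$ observed feature vectors. The orthogonal complement contributes $s$ times an independent Gaussian process to $\hat V$. If LSPI draws a fresh projection at each iteration, the theorem applies conditionally to every iteration that satisfies Assumption 1.

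## 5 The Transition in a Markov Chain

We now show that the noise phase occurs with tabular features and mildly off-policy data. The chain has $D=2k+1$ states. State $0$ is absorbing and pays $1-\gamma$. The other states form $k$ deterministic two-cycles and pay nothing. The features are the state indicators, so the value function $V$ has parameter $e_0$, of norm one.

The empirical distribution $\mu$ of the data gives mass $1/2$ to state $0$. It gives masses $w/(2k)$ and $(1-w)/(2k)$ to the two states of each cycle, where $w\in(0,1)$ is rational. The value $w=1/2$ is on-policy. LSTD without projection returns $V$ exactly. Put

$$E=\gamma^2-4w(1-w),\qquad P=w(1-w)(1-\gamma^2).$$

**Theorem 2.** *Suppose that $E>2\sqrt P$, and let $h=\sqrt{E^2-4P}/(1+E)$. Fix $\alpha\in(0,2)$ and $\delta\in(0,1/2)$, and let $d=\lfloor\alpha k\rfloor$. There are $c,C>0$, depending on $(\gamma,w,\alpha,\delta)$, such that for all large $k$, with probability at least $1-\delta$,*

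$$\frac c{\sqrt d}\le\|\hat V-V\|_\mu\le\frac C{\sqrt d}\qquad\text{if }|\alpha-1|>h,$$

$$\frac c{\sqrt{\log d}}\le\|\hat V-V\|_\mu\le C\log d\qquad\text{if }|\alpha-1|<h .$$

*Proof.* Multiply $(A,b)$ by $2k$, which does not change $\hat V$. Then $b=k(1-\gamma)e_0$, and $A$ is the direct sum of the scalar $k(1-\gamma)$ and $k$ copies of

$$A_0=\begin{pmatrix}w&-\gamma w\\-\gamma(1-w)&1-w\end{pmatrix}.$$

We have $\operatorname{tr}A_0=1$, $\det A_0=P$ and $\det(A_0+A_0^\top)=-E$. All principal minors of $A$ are positive and $A+A^\top$ is invertible, so Assumption 1 holds for large $k$.

Let $m_0,\mathcal D_0,\Delta_0$ refer to $A_0$. For this block, $\tau^4\det\Lambda_{\tau,m}$ equals $-E\lambda^2+2(P+\tau^2)\lambda$ plus terms free of $\lambda=m\tau$. Hence

$$m_0(\tau)=\min\Big\{1,\ \frac{P+\tau^2}{E\tau}\Big\}.$$

The noise phase is the open interval between the roots $\tau_-<\tau_+$ of $\tau^2-E\tau+P$, and $\Delta_0>0$ outside its closure. At the roots, Lemma 1(b) gives

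$$\mathcal D_0(\tau_\pm)=\frac{2P+\tau_\pm}{P+\tau_\pm+\tau_\pm^2}=\frac{2\tau_\mp+1}{1+E}=1\mp h .$$

By Lemma 1(d), we can choose $\tau_1<\tau_2$ with $\mathcal D_0(\tau_1)>\alpha>\mathcal D_0(\tau_2)$. We can do so with $[\tau_1,\tau_2]$ disjoint from $[\tau_-,\tau_+]$ if $|\alpha-1|>h$, and inside $(\tau_-,\tau_+)$ if $|\alpha-1|<h$.

On $[\tau_1,\tau_2]$, the contribution of the scalar block to $\log\det\Lambda_{\tau,m}$ varies by $O(1/k)$ as $m$ varies. So $m\to m_0$, $\mathcal D/k\to\mathcal D_0$ and $\Delta/k\to\Delta_0$ uniformly there. By part 1 of Theorem 1 and the monotonicity of $\mathcal D$, the random scale lies in this interval.

Uniformly on the interval, the $2\times2$ blocks of $U$ have eigenvalues of order one, and its scalar block is of order $1/k$. Thus $\sigma_\tau\asymp1$ and $\bar\sigma_\tau\asymp k^{-1/2}$. Also $\theta_\tau=(1+O(1/k))e_0$ and $B_\tau\to1$. Corollary 1 gives

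$$cs\le\|\hat V-V\|_\mu\le C(s+1/k).$$

If $|\alpha-1|>h$, then $\Delta\asymp k$. The scale is therefore in the ridge phase, and part 3 gives $s\asymp k^{-1/2}$. If $|\alpha-1|<h$, then $|m|$ is bounded away from 1, and $2k$ eigenvalues of $H$ are bounded away from 0. Part 4 gives $c/\sqrt{\log d}\le s\le C\log d$. $\square$

**Remark 4.** Every $w\ne1/2$ satisfies the hypothesis once $\gamma$ is close enough to 1. For $\gamma=w=0.9$, the noise phase is approximately $0.374<d/D<0.626$. The failure is not one of approximation. By Lemma 1 of [9], the random space contains a function within $O(\sqrt{\log d/d})$ of $V$ in both phases, with high probability.

**Remark 5.** Suppose that $n$ transitions have $2n$ orthonormal feature vectors. This is an idealization of independent samples when $D\gg n$, and it is compatible with on-policy sampling. On their span, $nA$ consists of $n$ copies of $A_0$ with $w=1$. The same calculation gives $m_0(\tau)=\min\{1,\tau/\gamma^2\}$, so the noise phase is $n/(1+\gamma^2)<d<n$. By Remark 2, a single trajectory of the same length has no noise phase.

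## 6 Conclusions

We described Gaussian LSTD-RP for every system satisfying Assumption 1. The solution is a regularized LSTD solution plus noise, and a one-dimensional determinant maximization determines the regularization and the phase. Random projection matches $\ell_2$-regularization in one phase and loses a further factor of about $\sqrt d$ in the other, under the margin conditions of Theorem 1. The analysis is conditional on the data, so the statistical error of $\theta_\tau$ enters Corollary 1 as a separate term. Three questions remain open: **1)** the size of the noise at the phase boundary, **2)** non-Gaussian projections, and **3)** the corresponding threshold for the stability of incremental TD learning.
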